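# Convex Parameterization of All Decentralized Stabilizing Controllers under Cut-Rank Conditions and its LMI-based Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel parameterization of de Oliveira and Zheng describes centralized stabilizing controllers by one affine constraint and leads to a linear matrix inequality (LMI). For decentralized controllers, that LMI is only sufficient. We give a lossless extension for strictly proper, strongly connected, decentrally stabilizable plants with $N$ stations. Suppose that across every cut of the stations the plant has rank at least two and is not blocked at any finite real unstable frequency. Then one affine constraint and $4N-3$ free stable parameters generate exactly the decentralized stabilizing controllers, through a polynomial map. Quadratic invariance is not required. Every solution of an associated LMI gives such a controller, and every such controller is obtained once the filter order is large enough. Without the rank conditions, the same construction, possibly with more parameters, succeeds whenever any polynomial parameterization over a convex set exists. For two stations we determine exactly when this happens.

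## I. Introduction

The Youla parameterization [1] expresses all stabilizing controllers through a free stable parameter. De Oliveira and Zheng [2] recast it as the single constraint $\mathbf M_l\mathbf X-\mathbf N_l\mathbf Y=I$ and converted a relaxation of this constraint into a filtering LMI. They obtain decentralized controllers by making the LMI variables block diagonal. This restriction can exclude every stabilizing controller, as Section V shows.

The existence of a decentralized stabilizer is decided by fixed modes [3], [4]. Describing all of them is harder. The classical descriptions retain nonconvex conditions: unimodularity constraints [5], quadratic equations [6], or the exclusion of exceptional local controllers [7]. Convex descriptions are available under quadratic invariance [8], [9], or when the structure is an algebra containing the plant data [10]. Sparsity invariance [11] gives convex restrictions in other cases. Quadratic invariance is essentially necessary for the set of Youla parameters itself to be convex [12], but this leaves other parameterizations open. Topological obstructions to LMI reformulations of finite-dimensional problems were recently studied in [13].

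This paper extends the parameterization and the LMI of [2] from one station to $N$ stations. For a strongly connected, decentrally stabilizable plant of order $n$, we prove the following.

- Under two cut-rank conditions, one affine constraint and $4N-3$ free parameters give all decentralized stabilizing controllers (Theorem 1). The count does not depend on the order of the plant or the controller. The conditions are generic when $n\ge2$ and every station has at least two inputs and two outputs.
- If any polynomial parameterization over a convex set exists, then one of our form exists (Theorem 2). We identify two obstructions (Theorem 3), which are the only ones when $N=2$.
- For periodic controllers of any period greater than $n$, no rank condition is needed (Corollary 2).
- One filtering LMI generates the parameters. Under the conditions of Theorem 1, it loses no controller as the filter order grows (Theorem 4).

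We know of no earlier parameterization of this kind for a generic class of strongly connected plants. The proof builds on single-channel stabilization [14], [7] and on the simultaneous stabilization of two plants [15].

Section II states the problem. Sections III and IV develop the parameterization and the LMI. Section V gives an example, and Section VI concludes. Longer proofs are in the Appendix.

## II. Preliminaries and Problem Statement

### A. System model and decentralized stability

Consider the plant

$$x[t+1]=Ax[t]+\sum_{i=1}^N B_iu_i[t],\qquad y_i[t]=C_ix[t],$$

where $x\in\mathbb R^n$, $u_i\in\mathbb R^{m_i}$ and $y_i\in\mathbb R^{p_i}$. Put $p=\sum_i p_i$. The transfer matrix $\mathbf G$ has blocks $\mathbf G_{ji}=C_j(zI-A)^{-1}B_i$. Let $\mathcal C_{\rm dec}$ be the set of proper real-rational controllers $\mathbf K=\operatorname{diag}(\mathbf K_1,\dots,\mathbf K_N)$ that internally stabilize $\mathbf G$.

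**Assumption 1.** The realization is stabilizable and detectable, and $\mathcal C_{\rm dec}\neq\emptyset$. The graph with an edge $i\to j$ whenever $\mathbf G_{ji}\neq0$ is strongly connected.

This assumption holds throughout. If the graph is not strongly connected, then $\mathcal C_{\rm dec}$ is a product over its strong components, and the results apply to each factor (Appendix A).

We use the variable $\lambda=1/z$. Let $\mathbb D$ be the closed unit disc, $\mathbb I=[-1,1]$, and $\mathbb I^*=\mathbb I\setminus\{0\}$. The stable functions $\mathcal{RH}_\infty$ are the real-rational functions of $\lambda$ with no pole in $\mathbb D$. They form a principal ideal domain. A square stable matrix is *unimodular* if its determinant has no zero in $\mathbb D$.

### B. Coprime factors and cut ranks

Let $\mathbf G=\mathbf M_l^{-1}\mathbf N_l$ be a left coprime factorization. Let $\mathbf H_i$ consist of the $p_i+m_i$ columns of $[\mathbf M_l\ \ {-\mathbf N_l}]$ that belong to station $i$. For a tuple $\mathbf F$ of stable $(p_i+m_i)\times p_i$ factors $\mathbf F_i=\begin{bmatrix}\mathbf X_i\\ \mathbf Y_i\end{bmatrix}$, define

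$$\mathbf D(\mathbf F)=[\mathbf H_1\mathbf F_1\ \cdots\ \mathbf H_N\mathbf F_N].$$

Call $\mathbf F$ *admissible* if $\mathbf D(\mathbf F)$ is unimodular. By the standard stability test [16, Ch. 5], $\mathcal C_{\rm dec}$ consists of the controllers $\operatorname{diag}(\mathbf Y_i\mathbf X_i^{-1})$ with $\mathbf F$ admissible. A controller determines each $\mathbf F_i$ up to a unimodular right factor.

For constant matrices $F_i$, write

$$f(\lambda,F)=\det[\mathbf H_1(\lambda)F_1\ \cdots\ \mathbf H_N(\lambda)F_N].$$

Strict properness gives

$$f(0,F)=\det\mathbf M_l(0)\prod_i\det X_i.\tag{1}$$

A *cut* is a nonempty proper subset $S$ of the stations. Its rank at $\lambda\in\mathbb D$ and its normal rank are

$$\rho_\lambda(S)=\operatorname{rank}[\mathbf H_i(\lambda)]_{i\in S}-\sum_{i\in S}p_i,\qquad \rho(S)=\max_{\lambda\in\mathbb D}\rho_\lambda(S).$$

Since an admissible tuple exists, $\rho_\lambda(S)\ge0$. For $\lambda=1/z\neq0$, Appendix A shows that

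$$\rho_\lambda(S)=\operatorname{rank}\begin{bmatrix}zI-A&B_S\\ C_{S^c}&0\end{bmatrix}-n.\tag{2}$$

Thus $\rho(S)$ is the normal rank of $\mathbf G_{S^cS}$, and strong connectivity means that $\rho(S)\ge1$ for all cuts. We will use two further conditions.

- **(C1)** $\rho_\lambda(S)\ge1$ for every cut $S$ and every $\lambda\in\mathbb I^*$.
- **(C2)** $\rho(S)\ge2$ for every cut $S$.

### C. Problem statement

**Definition 1.** A *polynomial convex parameterization* of degree $d$ is a map $\theta\mapsto(\mathbf X,\mathbf Y)$, from a convex subset of a real vector space to pairs of stable matrices, such that:

1. along every line segment it is a polynomial of degree at most $d$ with stable coefficients;
2. $\mathbf M_l\mathbf X-\mathbf N_l\mathbf Y$ is unimodular for every $\theta$;
3. $\mathbf Y\mathbf X^{-1}$ ranges exactly over $\mathcal C_{\rm dec}$.

The factors need not be block diagonal, and auxiliary variables are allowed. For $N=1$, the Youla and kernel parameterizations are examples of degree one. Our question is:

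> *When does $\mathcal C_{\rm dec}$ have a polynomial convex parameterization, and can one affine constraint and one filtering LMI provide it?*

## III. Parameterization with a Single Affine Constraint and Local Updates

### A. Stabilization lemmas

The first lemma is the Youla parameterization for one station, with the other loops closed.

**Lemma 1 (Local update).** Let $\mathbf F$ be admissible, and let $\mathbf J_i$ be the $i$th block row of $\mathbf D(\mathbf F)^{-1}\mathbf H_i$. For every stable $\mathbf Q$, the update

$$\mathbf F_i\ \leftarrow\ \mathbf F_i+(I-\mathbf F_i\mathbf J_i)\mathbf Q\tag{3}$$

preserves $\det\mathbf D$. Conversely, if replacing $\mathbf F_i$ by $\mathbf F_i'$ preserves admissibility, then (3) produces $\mathbf F_i'$, up to a unimodular right factor, for some stable $\mathbf Q$.

*Proof.* Let $\mathbf F'$ differ from $\mathbf F$ only at station $i$. Then $\mathbf D(\mathbf F)^{-1}\mathbf D(\mathbf F')$ equals the identity outside block column $i$, so

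$$\det\mathbf D(\mathbf F')=\det\mathbf D(\mathbf F)\,\det(\mathbf J_i\mathbf F_i').$$

The first claim follows from $\mathbf J_i\mathbf F_i=I$. For the converse, $\mathbf J_i\mathbf F_i'$ is unimodular, and (3) with $\mathbf Q=\mathbf F_i'(\mathbf J_i\mathbf F_i')^{-1}$ returns $\mathbf Q$. ∎

**Lemma 2 (General position).** Let $c_1,\dots,c_k$ be polynomials in $(\lambda,x)\in\mathbb C^{1+s}$ whose greatest common divisor is a nonzero polynomial $g(\lambda)$. Let $\mathbf x$ be a stable vector and $e\in\{0,1\}$. For almost all $\Delta\in\mathbb R^s$, the functions $c_a(\lambda,\mathbf x(\lambda)+\lambda^e\Delta)$ have no common zero in $\mathbb D\setminus\{0\}$ other than zeros of $g$.

*Proof.* The common zero set of the $c_a/g$ has dimension at most $s-1$. Every exceptional $\Delta$ lies in its image under the rational map $(\lambda,x)\mapsto\lambda^{-e}(x-\mathbf x(\lambda))$. This image lies in a proper algebraic subset of $\mathbb C^s$, which meets $\mathbb R^s$ in a null set. ∎

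When applying Lemma 2, we first clear denominators by a polynomial with no zero in $\mathbb D$.

Fix a station $h$. A partial tuple $\mathbf T=(\mathbf F_j)_{j\neq h}$ is *regular* if, for every $\lambda\in\mathbb D$, the polynomial $F_h\mapsto f(\lambda,F_h,\mathbf T(\lambda))$ is nonzero. The next lemma is a form of the genericity results in [14], [7]. Appendix B proves it.

**Lemma 3.** Over $\mathbb C(\lambda)$, the polynomial $f$ has no nonconstant factor independent of $F_h$. For any stable $\mathbf T$, $e\in\{0,1\}$, and almost all real constant $\Delta$, the partial tuple $\mathbf T+\lambda^e\Delta$ satisfies the regularity condition on $\mathbb D\setminus\{0\}$.

We also need the parity interlacing theorem [17], [16, Secs. 4.4, 5.3]. Let $\mathbf P,\mathbf R$ be stable, with $\mathbf P$ square and nonsingular and $[\mathbf P\ \ \mathbf R]$ of full row rank on $\mathbb D$. Then $\mathbf P+\mathbf R\mathbf Q$ is unimodular for some stable $\mathbf Q$ if and only if $\det\mathbf P$ has the same sign at all $\lambda\in\mathbb I$ where $\mathbf R(\lambda)=0$.

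The plant seen from station $h$ is described by the subspaces

$$\mathcal K_{\mathbf T}(\lambda)=\big\{v:\ \mathbf H_h(\lambda)v\in\operatorname{im}[\mathbf H_j(\lambda)\mathbf F_j(\lambda)]_{j\neq h}\big\}.$$

The following lemma adapts the two-plant reduction of [15].

**Lemma 4 (Common completion).** Let $\mathbf T,\mathbf T'$ be regular, and put

$$\psi(\lambda,\phi)=f(\lambda,\phi,\mathbf T(\lambda))\,f(\lambda,\phi,\mathbf T'(\lambda)).$$

Let $\phi_0$ be real with $\psi(0,\phi_0)\neq0$. Suppose that one of the following holds:

- (a) $\mathbf T=\mathbf T'$;
- (b) $\mathcal K_{\mathbf T}(\lambda)\neq\mathcal K_{\mathbf T'}(\lambda)$ for all $\lambda\in\mathbb I^*$;
- (c) there is a continuous real $\phi$ on $\mathbb I$ with $\phi(0)=\phi_0$ and $\psi(\lambda,\phi(\lambda))\neq0$ everywhere.

Then some stable $\mathbf F_h$ with $\mathbf F_h(0)=\phi_0$ makes both $(\mathbf F_h,\mathbf T)$ and $(\mathbf F_h,\mathbf T')$ admissible.

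*Proof.* By regularity, $[\mathbf H_j\mathbf F_j]_{j\neq h}$ has full column rank on $\mathbb D$. A unimodular left factor $\mathbf U$ therefore reduces it to $\begin{bmatrix}0\\ I\end{bmatrix}$. Let $\mathbf W$ be the first $p_h$ rows of $\mathbf U\mathbf H_h$. Then $f(\cdot,F_h,\mathbf T)$ is a unit times $\det(\mathbf WF_h)$. Hence $\mathbf W$ has full row rank on $\mathbb D$, and

$$\mathcal K_{\mathbf T}(\lambda)=\ker\mathbf W(\lambda),\qquad \dim\mathcal K_{\mathbf T}(\lambda)=m_h.\tag{4}$$

Define $\mathbf W'$ from $\mathbf T'$ in the same way.

Choose a unimodular $\mathbf V$ with $\mathbf W\mathbf V=[I\ \ 0]$. Write $\mathbf V(0)^{-1}\phi_0=\begin{bmatrix}\alpha\\ \beta\end{bmatrix}$, where $\alpha$ is invertible, and replace $\mathbf V$ by $\mathbf V\begin{bmatrix}\alpha&0\\ \beta&I\end{bmatrix}$. Now $\mathbf W\mathbf V=[\alpha\ \ 0]$. Write $\mathbf W'\mathbf V=[\mathbf P\ \ \mathbf R]$ and set

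$$\mathbf F_h=\mathbf V\begin{bmatrix}I\\ \lambda\mathbf Q\end{bmatrix}.$$

Then $\mathbf F_h(0)=\phi_0$ and $\mathbf W\mathbf F_h=\alpha$. It remains to make $\mathbf P+\lambda\mathbf R\mathbf Q$ unimodular. Since $\mathbf P(0)=\mathbf W'(0)\phi_0$ is invertible, $[\mathbf P\ \ \lambda\mathbf R]$ has full row rank on $\mathbb D$.

In case (a), take $\mathbf Q=0$. In case (b), (4) shows that $\lambda\mathbf R$ vanishes on $\mathbb I$ only at $0$, so the sign condition holds. In case (c), the function $\det(\mathbf W'\phi)/\det(\mathbf W\phi)$ has constant sign on $\mathbb I$. It equals $\det\mathbf P/\det\alpha$ wherever $\lambda\mathbf R$ vanishes, so the sign condition holds again. ∎

### B. Convex parameterization of decentralized stabilizing controllers

Choose static gains $K_2^0,\dots,K_N^0$ whose factors $\begin{bmatrix}I\\ K_j^0\end{bmatrix}$ form a regular partial tuple. Almost any gains will do, by (1) and Lemma 3 with $e=0$. Put $A_0=A+\sum_{j\ge2}B_jK_j^0C_j$. By Lemma 4(a), station 1 can stabilize the resulting loop, so $(A_0,B_1,C_1)$ is stabilizable and detectable. Let $\mathbf M_0^{-1}\mathbf N_0$ be its standard left coprime factorization of order $n$.

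Consider the constraint

$$\mathbf M_0\mathbf X_1-\mathbf N_0\mathbf Y_1=I,\qquad \mathbf X_1,\mathbf Y_1\in\mathcal{RH}_\infty.\tag{5}$$

Each solution $\mathbf F_1$, together with the static factors, is an admissible *initial tuple*.

A *schedule* is a list of stations $\sigma=(i_1,\dots,i_L)$. Starting from the initial tuple, apply (3) at these stations with parameters $\mathbf Q_1,\dots,\mathbf Q_L$. Denote the resulting controller by $\mathbf K_\sigma(\mathbf F_1,\mathbf Q_1,\dots,\mathbf Q_L)$.

The resulting factors are polynomials in the parameters. Indeed, a Schur complement shows that the initial $\det\mathbf D$ is a fixed function times $\det(\mathbf M_0\mathbf X_1-\mathbf N_0\mathbf Y_1)$. It is therefore the same unit for all solutions of (5), and the updates preserve it. Every inverse $\mathbf D^{-1}$ is thus an adjugate divided by this fixed unit.

Call $\sigma$ *complete* if any two admissible tuples can be joined by a sequence of admissible tuples whose $l$th step changes at most station $i_l$. For a complete schedule, Lemma 1 gives

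$$\mathcal C_{\rm dec}=\big\{\mathbf K_\sigma(\mathbf F_1,\mathbf Q_1,\dots,\mathbf Q_L)\ \big|\ \mathbf F_1\text{ satisfies (5)},\ \mathbf Q_l\in\mathcal{RH}_\infty\big\}.\tag{6}$$

**Theorem 1.** Under (C1) and (C2), the schedule

$$\sigma=(\,2,\dots,N,\quad 1,2,\ 1,3,\ \dots,\ 1,N,\quad 1,\quad 2,\dots,N\,)$$

of length $4N-3$ is complete. Hence (6) is a polynomial convex parameterization. When $N=2$, (C2) can be weakened to $\rho(\{2\})\ge2$.

*Proof.* The case $N=1$ is immediate. Let $N\ge2$, let $\mathbf F,\mathbf F'$ be admissible, and take $h=1$. For $j\ge2$, put

$$\tilde{\mathbf F}_j=\mathbf F_j+\lambda\Delta_j,\qquad \tilde{\mathbf F}_j'=\mathbf F_j'+\lambda\Delta_j',$$

and define

$$\mathbf T^k=(\tilde{\mathbf F}_2',\dots,\tilde{\mathbf F}_k',\tilde{\mathbf F}_{k+1},\dots,\tilde{\mathbf F}_N),\qquad k=1,\dots,N.$$

By (1) and Lemma 3, all $\mathbf T^k$ are regular for almost all $(\Delta,\Delta')$. We show that, for almost all $(\Delta,\Delta')$, each pair $\mathbf T^{k-1},\mathbf T^k$ also satisfies Lemma 4(b). Fix $k\ge2$ and put $r=p-p_1-p_k$.

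*Step 1: Stations $1$ and $k$ remain coupled.* For constant matrices $P,H$ and a generic $F_j$ with $p_j$ columns,

$$\operatorname{rank}[P\ \ HF_j]=\min\{\operatorname{rank}P+p_j,\ \operatorname{rank}[P\ \ H]\}.$$

Induction gives a min-cut formula (compare [18]). For $i\in\{1,k\}$, fixed $\lambda$, and generic $(F_j)_{j\neq1,k}$,

$$\operatorname{rank}\big[\mathbf H_i(\lambda),\ (\mathbf H_j(\lambda)F_j)_{j\neq1,k}\big]=r+p_i+\min_{S:\ S\cap\{1,k\}=\{i\}}\rho_\lambda(S).\tag{7}$$

Let $g$ be the greatest common divisor of the minors of order $r+p_i+1$ of this matrix. Suppose that $g$ involves an entry of some $F_j$. From a generic point, we could then reach $g=0$ by changing that entry alone. This changes the rank by at most one, whereas (7) and (C2) require a drop of at least two. Hence $g$ depends only on $\lambda$. By (7) and (C1), it has no zero in $\mathbb I^*$.

Let $\mathbf R=[\mathbf H_j\mathbf T_j^k]_{j\neq1,k}$, which has $r$ columns. By Lemma 2, almost all perturbations give

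$$\operatorname{rank}[\mathbf H_i\ \ \mathbf R](\lambda)\ge r+p_i+1\qquad(\lambda\in\mathbb I^*,\ i=1,k).\tag{8}$$

Applying (7) at one generic $\lambda$, we may also assume that $[\mathbf H_k\ \ \mathbf R]$ has rank at least $r+p_k+2$ at all but finitely many $\lambda$. When $N=2$, the matrix $\mathbf R$ is empty, and these bounds follow directly from (C1) and $\rho(\{2\})\ge2$.

*Step 2: Station $1$ sees the change at station $k$.* Fix perturbations for which these bounds hold and $\mathbf T^{k-1}$ is regular, leaving $\Delta_k'$ free. Evaluate all matrices at some $\lambda\in\mathbb I^*$. Regularity gives $\operatorname{rank}\mathbf R=r$. By (8), the space $\{v:\mathbf H_1v\in\operatorname{im}\mathbf R\}$ has dimension at most $m_1-1$. By (4), there is therefore $v\in\mathcal K_{\mathbf T^{k-1}}(\lambda)$ such that $\mathbf H_1v$ defines a nonzero vector $w$ in

$$\mathcal V=\operatorname{im}[\mathbf H_k\ \ \mathbf R]\,/\operatorname{im}\mathbf R.$$

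Write $\dim\mathcal V=p_k+c(\lambda)$.

If $\mathcal K_{\mathbf T^k}(\lambda)=\mathcal K_{\mathbf T^{k-1}}(\lambda)$, then $w$ lies in the span of the $p_k$ columns of $\mathbf H_k\tilde{\mathbf F}_k'$. These columns are then dependent in $\mathcal V/\mathbb Rw$. As $\Delta_k'$ varies, they range affinely over all $p_k$-tuples in that space. Dependence is thus a condition of codimension $c(\lambda)$.

By Step 1, $c(\lambda)\ge1$ on $\mathbb I^*$, and $c(\lambda)\ge2$ with finitely many exceptions. The semialgebraic set of pairs $(\lambda,\Delta_k')$ at which the two subspaces agree therefore has dimension smaller than the number of entries of $\Delta_k'$. Its projection onto $\Delta_k'$ is a null set. Fubini's theorem now gives condition (b) for almost all $(\Delta,\Delta')$.

*Step 3: The sequence.* Choose $(\Delta,\Delta')$ that works for every $k$. Take it small enough that perturbing any subset of the factors of $\mathbf F$, or of $\mathbf F'$, preserves admissibility. Then proceed as follows.

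1. Perturb stations $2,\dots,N$ to reach $(\mathbf F_1,\mathbf T^1)$.
2. For $k=2,\dots,N$, give station 1 a common completion of $\mathbf T^{k-1}$ and $\mathbf T^k$, and then switch station $k$. Lemma 4(b) applies with $\phi_0=\mathbf F_1(0)$, by (1).
3. Give station 1 the factor $\mathbf F_1'$.
4. Remove the perturbations at stations $2,\dots,N$.

Every tuple in this sequence is admissible, and the last one is $\mathbf F'$. ∎

**Remark 1 (Genericity).** Let $n\ge2$ and $m_i,p_i\ge2$ for all $i$. A generic realization is minimal and has $\operatorname{rank}C_{S^c}B_S\ge2$, which gives (C2). The entries of $C_{S^c}\operatorname{adj}(zI-A)B_S$ generically have no common root. Up to sign, they are minors of order $n+1$ of the matrix in (2). This gives (C1), and it gives $\mathcal C_{\rm dec}\neq\emptyset$ by the fixed-mode test [3], [4]. □

**Remark 2 (Connection with the kernel and Youla parameterizations).** For $N=1$, the update is redundant and (6) is [2, Theorem 1]. For $N\ge2$, the centralized Youla parameter depends polynomially on our parameters. Its range need not be convex, so there is no conflict with [12]. □

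### C. Existence of a convex parameterization

The next theorem shows that the form (6) is no restriction. It assumes neither (C1) nor (C2).

**Theorem 2.** The set $\mathcal C_{\rm dec}$ has a polynomial convex parameterization if and only if a complete schedule exists. If it has one of degree $d$, then (6) holds for a complete schedule of length at most $16N^2pd+10N$.

**Theorem 3.** No polynomial convex parameterization exists if (C1) fails, or if some cut has $\rho(S)=\rho(S^c)=1$.

The proofs are in Appendices C and D. Theorems 1 and 3 together give an exact test.

**Corollary 1.** Suppose that $N=2$, or that $\rho(S)=\rho(S^c)$ for every cut. Then a polynomial convex parameterization exists if and only if (C1) holds and no cut has $\rho(S)=\rho(S^c)=1$. In that case $4N-3$ updates suffice, after relabeling the stations if necessary.

### D. A periodic variant

Both obstructions disappear for periodic controllers.

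**Corollary 2.** Let $\tau>n$, and fix an initial tuple. Apply the $4N-3$ updates of Theorem 1, with the $\mathbf Q_l$ ranging over stable, causal, finite-dimensional $\tau$-periodic linear systems. The resulting controllers are exactly the finite-dimensional $\tau$-periodic linear decentralized stabilizing controllers. In particular, they include $\mathcal C_{\rm dec}$. Only Assumption 1 is needed.

*Proof.* Lifting [19] identifies $\tau$-periodic systems with transfer matrices in $\mu=\lambda^\tau$ whose value at $\mu=0$ is block lower triangular in the time index. Call these matrices causal. Lifting preserves sums, products, inverses and stability. Every periodic local controller has causal coprime factors, obtained by normalizing $\mathbf X_i(0)=I$.

For $\mu\neq0$, a Vandermonde transformation of the time index turns the lift of $\mathbf H_i$ into $\bigoplus_{\lambda^\tau=\mu}\mathbf H_i(\lambda)$. The lifted cut rank is therefore $\sum_{\lambda^\tau=\mu}\rho_\lambda(S)$. The pencil in (2) has a nonzero minor of order $n+1$, of degree at most $n$ in $z$. Hence at most $n$ terms of this sum vanish. The sum is always at least one, and it is generically at least $\tau\ge2$. So the lifted plant satisfies (C1) and (C2).

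The proof of Theorem 1 used strict properness only to ensure that $f\neq0$ at $0$ for every stationwise mixture of $\mathbf F$ and $\mathbf F'$. This remains true for causal tuples. Indeed, the lifted $\mathbf D(0)$ is block triangular in time, and it is invertible exactly when every $\mathbf X_i(0)$ is.

Each factor constructed in that proof agrees at $0$ with a factor of $\mathbf F$ or $\mathbf F'$, so it is causal. The parameters supplied by Lemma 1 are then causal as well. Conversely, causal stable parameters preserve causality and admissibility. ∎

## IV. LMI-based Computation

### A. The filtering problem

Fix a schedule and put $\bar p=\max_ip_i$. Let $\boldsymbol\Theta$ be a stable filter with $\bar p$ columns and one block row for each of $\mathbf F_1,\mathbf Q_1,\dots,\mathbf Q_L$. Each parameter is read from the leading columns of its block row. With $E=[I\ \ 0]\in\mathbb R^{p_1\times\bar p}$, we relax (5) to

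$$\big\|\,[\mathbf M_0\ \ {-\mathbf N_0}\ \ 0]\,\boldsymbol\Theta-E\,\big\|_\infty<\epsilon.\tag{9}$$

For $q\ge n$, let $(\bar A,\bar B,\bar C,\bar D)$ be a stable realization of $[\mathbf M_0\ \ {-\mathbf N_0}\ \ 0]$, padded with zeros to order $q$.

We use the bounded real lemma (see [2, Lemma 4]). A realization $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ is stable with $\mathcal H_\infty$ norm below $\epsilon$ if and only if some symmetric $P$ satisfies

$$\begin{bmatrix}P&\mathcal AP&\mathcal B&0\\ \star&P&0&P\mathcal C^{\mathsf T}\\ \star&\star&I&\mathcal D^{\mathsf T}\\ \star&\star&\star&\epsilon^2I\end{bmatrix}\succ0.\tag{10}$$

### B. An LMI for the decentralized stabilizing controllers

The change of variables below comes from [20], [2]. The new content is the coverage of $\mathcal C_{\rm dec}$.

**Theorem 4.** Let $q\ge n$ and $0<\epsilon\le1$. Consider the LMI

$$\begin{bmatrix}
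X&Z&\bar AX+\bar BU&\bar AZ+\bar BU&\bar BR&0\\
\star&Z&V&V&W&0\\
\star&\star&X&Z&0&(\bar CX+\bar DU)^{\mathsf T}\\
\star&\star&\star&Z&0&(\bar CZ+\bar DU)^{\mathsf T}\\
\star&\star&\star&\star&I&(\bar DR-E)^{\mathsf T}\\
\star&\star&\star&\star&\star&\epsilon^2I
\end{bmatrix}\succ0\tag{11}$$

in symmetric $q\times q$ matrices $X,Z$ and unstructured matrices $U,V,W,R$. To a solution, assign $\boldsymbol\Theta=R+U(zZ-V)^{-1}W$ and the corresponding controller $\mathbf K_\sigma$.

1. The LMI is feasible. For $q=n$, some solution gives a controller of total order at most $n$.
2. Every solution gives a controller in $\mathcal C_{\rm dec}$, of order at most $3^{L+1}q$.
3. If $\sigma$ is complete, then each $\mathbf K\in\mathcal C_{\rm dec}$ is given by a solution for all sufficiently large $q$. Under (C1) and (C2), this holds with $L=4N-3$.

*Proof.* We first show that (11) yields exactly the stable filters of order at most $q$ that satisfy (9). For a filter $(\hat A,\hat B,\hat C,\hat D)$ with $q$ states, the residual in (9) has the realization

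$$\mathcal A=\begin{bmatrix}\bar A&\bar B\hat C\\0&\hat A\end{bmatrix},\quad \mathcal B=\begin{bmatrix}\bar B\hat D\\ \hat B\end{bmatrix},\quad \mathcal C=[\bar C\ \ \bar D\hat C],\quad \mathcal D=\bar D\hat D-E.$$

Substituting

$$P=\begin{bmatrix}X&Z\\Z&Z\end{bmatrix},\qquad(V,W,U,R)=(\hat AZ,\hat B,\hat CZ,\hat D)$$

turns (10) into (11). Since (11) implies $Z\succ0$, every solution gives such a filter.

Conversely, pad a given filter to $q$ stable states and take $P$ satisfying (10). A small perturbation of $P$ makes its block $P_{12}$ invertible. Changing the filter coordinates by $P_{12}P_{22}^{-1}$ puts $P$ in the form above, with $Z=P_{12}P_{22}^{-1}P_{12}^{\mathsf T}$.

For claim 1, the observer-based doubly coprime factorization [16, Sec. 4.2] gives a solution of (5) of order at most $n$. Set all other entries of $\boldsymbol\Theta$ to zero.

For claim 2, (9) and the small gain theorem make $\mathbf M_0\mathbf X_1-\mathbf N_0\mathbf Y_1$ unimodular. The initial tuple is therefore admissible, and Lemma 1 applies. Let $d_l$ be the total McMillan degree of the factors after $l$ updates, so that $d_0\le q$. The matrix $\mathbf J_i$ in update $l$ has degree at most $2n+d_{l-1}$. Thus (3) gives $d_l\le3d_{l-1}+3q$, and $d_L\le3^{L+1}q$.

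For claim 3, use (6) to represent $\mathbf K$ with zero residual, and take $q$ at least the order of the resulting filter. ∎

**Remark 3 (A sequential form with lower order).** The exponential order bound can be avoided by solving $L$ LMIs in turn. Scale the initial tuple to be polynomial in $\lambda$, and let $q$ be at least its degree. At each step, choose any polynomial $\mathbf F_i'$ of degree at most $q$ with $\|\mathbf J_i\mathbf F_i'-I\|_\infty<1$. In observer form, the coefficients of $\mathbf F_i'$ enter only $\mathcal B$ and $\mathcal D$, so (10) is an LMI. The current factor is always feasible, and the controller order never exceeds $pq$.

For a complete schedule, every controller is still reached when $q$ is large. To see this, take the factor $\mathbf Q$ from Lemma 1, for which $\mathbf J_i\mathbf Q=I$. Let $a$ be its common denominator, and choose a real polynomial $b$ with $\|ab-1\|_\infty<1$. Then $ab\,\mathbf Q$ is feasible and represents the same local controller. □

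## V. An Example

Consider two stations, each with $s$ inputs and $s$ outputs, and

$$\mathbf G=\begin{bmatrix}0&\frac{z}{z^2+4}I_s\\ \frac1zI_s&0\end{bmatrix},\qquad \mathbf M_l=\begin{bmatrix}(1+4\lambda^2)I&0\\0&I\end{bmatrix},\qquad \mathbf N_l=\begin{bmatrix}0&\lambda I\\ \lambda I&0\end{bmatrix}.$$

The decentralized structure is not quadratically invariant. The controller $\mathbf K=2I$ gives $\det\mathbf D=1$, so it is stabilizing.

For block-diagonal $\mathbf X,\mathbf Y$, the first diagonal block of $\mathbf M_l\mathbf X-\mathbf N_l\mathbf Y-I$ is $(1+4\lambda^2)\mathbf X_1-I$. It equals $-I$ at $\lambda=\mathrm i/2$, so the residual has norm at least one. With this factorization, the decentralized LMI of [2] is infeasible, and a higher filter order would not help.

Both cuts have rank $s$ throughout $\mathbb I^*$. For $s\ge2$, five updates therefore give all of $\mathcal C_{\rm dec}$, and Theorem 4 applies. For $s=1$, Theorem 3 rules out every polynomial convex parameterization. In that case $n=3$, and Corollary 2 parameterizes all 4-periodic decentralized stabilizers with five updates.

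## VI. Conclusions

Under (C1) and (C2), the kernel parameterization and its filtering LMI extend without loss to decentralized control. The same construction works whenever any polynomial convex parameterization does, and the existence test is explicit for two stations.

Three limitations remain. Closed-loop performance need not be convex in the new parameters. We do not bound the filter order needed to reach a prescribed controller. For $N\ge3$, the explicit tests leave some plants undecided, namely those satisfying (C1) that have cuts of rank one but no cut of rank one in both directions.

## Appendix

### A. Strong components and the cut-rank formula

Order the strong components so that $\mathbf G$ is block lower triangular. By the Hermite form, a unimodular left factor makes $\mathbf M_l$ lower triangular. Then $\mathbf N_l=\mathbf M_l\mathbf G$ and $\mathbf D(\mathbf F)$ are block lower triangular. A tuple is admissible exactly when every diagonal block $\mathbf M_{cc}\mathbf X_c-\mathbf N_{cc}\mathbf Y_c$ is unimodular. If one admissible tuple exists, then each $(\mathbf M_{cc},\mathbf N_{cc})$ is a left coprime factorization of $\mathbf G_{cc}$. Hence $\mathcal C_{\rm dec}$ is the product of the corresponding sets for the $\mathbf G_{cc}$.

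Cut ranks do not depend on the factorization. To prove (2), choose $L_o$ with $A+L_oC$ stable and use

$$[\mathbf M_l\ \ {-\mathbf N_l}]=[I\ \ 0]+C(zI-A-L_oC)^{-1}[L_o\ \ {-B}].$$

Let $E_S$ consist of the columns of $I_p$ that belong to $S$. A Schur complement and a block row operation give

$$n+\operatorname{rank}[\mathbf H_i(\lambda)]_{i\in S}=\operatorname{rank}\begin{bmatrix}zI-A-L_oC&-L_oE_S&B_S\\C&E_S&0\end{bmatrix}=\operatorname{rank}\begin{bmatrix}zI-A&0&B_S\\C&E_S&0\end{bmatrix}.$$

Eliminating the output rows in $S$ gives (2).

### B. Proof of Lemma 3

View $f$ as a polynomial in $F_h$, and let $g$ be the greatest common divisor of its coefficients over $\mathbb C(\lambda)$. Suppose that $g$ involves $F_j$. Permuting the columns of $F_j$ changes $f$ only by a sign, so $g$ involves every column of $F_j$. Since $f$ is linear in each column, $f/g$ is independent of $F_j$.

Substitute $F_i=\begin{bmatrix}I\\K_i\end{bmatrix}$. Then $\det(I-\mathbf GK)$ is a product of a factor independent of $K_h$ and a factor independent of $K_j$. The mixed second derivative of its logarithm therefore vanishes. With $P=(I-\mathbf GK)^{-1}\mathbf G$, this says that

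$$\operatorname{tr}(P_{jh}E_hP_{hj}E_j)=0$$

for all directions $E_h,E_j$. Taking matrix units shows that $P_{jh}$ or $P_{hj}$ vanishes identically.

Now take a shortest path $h\to i_1\to\dots\to i_r\to j$, and let $K$ be supported on its interior vertices. In the series $P=\mathbf G+\mathbf GK\mathbf G+\cdots$, the degree-$r$ term of $P_{jh}$ is $\mathbf G_{ji_r}K_{i_r}\cdots K_{i_1}\mathbf G_{i_1h}$. It is nonzero for suitable matrix units $K_{i_a}$. Hence $P_{jh}\neq0$, and likewise $P_{hj}\neq0$. This contradiction proves the first claim.

After clearing denominators, the greatest common divisor of the coefficients is thus a polynomial in $\lambda$ alone. It has no zero in $\mathbb D$, because an admissible tuple exists. Lemma 2 gives the second claim. ∎

### C. Proof of Theorem 2

A complete schedule gives the parameterization (6). Conversely, suppose that a parameterization of degree $d$ exists, and let $\mathbf F,\mathbf F'$ be admissible. We first join them by boundedly many changes of continuous real factors on $\mathbb I$. We then replace these factors by stable rational ones.

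*Step 1: Paths of subspaces.* Let $\mathcal G$ be the product of the Grassmannians of $p_i$-planes in $\mathbb R^{p_i+m_i}$. Call $x\in\mathcal G$ *valid* at $\lambda$ if $f\neq0$ on bases of its planes. Write $x\to c$ if all the mixtures

$$(c_1,\dots,c_k,x_{k+1},\dots,x_N),\qquad 0\le k\le N,$$

are valid. This is an open condition on $(\lambda,x,c)$.

If $x\to c$, then $c$ can be moved continuously to $x$ while preserving this relation. Move $c_N$ first, then $c_{N-1}$, and so on. While $c_k$ moves, only one distinct mixture changes. It is valid exactly when $c_k$ is complementary to a fixed subspace, and these complements form an affine space. We call this motion *retraction*.

Join parameters for the two controllers by a segment, with factors $\mathbf X_t,\mathbf Y_t$ for $t\in[0,1]$. For each $t$, they are coprime factors of a block-diagonal controller. They therefore equal block-diagonal factors times a unimodular matrix. Consequently, the rows belonging to station $i$ form a matrix $Z_i(\lambda,t)$ of constant rank $p_i$ on $\mathbb I\times[0,1]$. The column spaces define a continuous valid family $x(\lambda,t)\in\mathcal G$. Its ends are represented by $\mathbf F$ and $\mathbf F'$.

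*Step 2: A uniform subdivision.* Put $r=2Npd+1$. An *itinerary* at $\lambda$ consists of times $0=t_0<\dots<t_r=1$ and centers $c^1,\dots,c^r$ such that $x(\lambda,t)\to c^a$ on $[t_{a-1},t_a]$.

An itinerary exists at every $\lambda\in\mathbb I$. Select $p_i$ columns of each $Z_i(\lambda,t)$ that are independent at $t=0$. Evaluated on these columns, the product of the determinants for the mixtures $k=0,\dots,N-1$ in $x(\lambda,t)\to x(\lambda,0)$ is a polynomial in $t$. It has degree at most $Npd$ and is nonzero at $0$. On a short arc around each root $t_*\in[0,1]$, use the center $x(\lambda,t_*)$. Elsewhere use $x(\lambda,0)$. This gives at most $r$ arcs, which we subdivide to get exactly $r$.

By openness and compactness, an itinerary remains one for nearby $\lambda$. Thus $\mathbb I$ splits into finitely many closed intervals, each with a fixed itinerary.

*Step 3: Joining itineraries.* A *zigzag* with $\ell$ links is a sequence $x^0,c^1,x^1,\dots,c^\ell,x^\ell$ with $x^{a-1}\to c^a$ and $x^a\to c^a$. Each link consists of $2N$ single-station changes, in the order $1,\dots,N,N,\dots,1$.

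Fix $\lambda$ and omit it from the notation. For an itinerary $\mathsf A$, define two zigzags with $r$ links.

- $\mathsf A_{\le t}$ has nodes $x(\min(t,t_a))$. Its $a$th center is $c^a$ if $t>t_{a-1}$, and $x(t)$ otherwise.
- $\mathsf A_{\ge t}$ has nodes $x(\max(t,t_a))$. Its $a$th center is $c^a$ if $t<t_a$, and $x(t)$ otherwise.

As $t$ varies, a center jumps only when both adjacent nodes equal $x(t)$. We fill each jump by pausing $t$ and using retraction.

For itineraries $\mathsf A,\mathsf B$, the concatenations $\mathsf A_{\le t}\mathsf B_{\ge t}$ then form a path of zigzags with $2r$ links and fixed ends. At $t=1$, the zigzag depends only on $\mathsf A$; call it $\mathsf Z(\mathsf A)$. At $t=0$, it depends only on $\mathsf B$. Applying this also to the pair $\mathsf B,\mathsf B$ shows that $\mathsf Z(\mathsf A)$ and $\mathsf Z(\mathsf B)$ are joined by such a path.

Let $\mathcal O\subset\mathbb I\times\mathcal G^{4r-1}$ be the open set of zigzags with $2r$ links from $x(\lambda,0)$ to $x(\lambda,1)$. Follow $\mathsf Z(\mathsf A)$ over each interval of Step 2, and insert the paths just constructed at the junctions. This gives a compact curve in $\mathcal O$ whose first coordinate $\lambda(s)$, $s\in[0,1]$, is nondecreasing from $-1$ to $1$.

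Replace $\lambda(s)$ by $(1-\eta)\lambda(s)+\eta(2s-1)$. For small $\eta>0$, the curve stays in $\mathcal O$ and becomes a continuous graph over $\mathbb I$. Continuous families of subspaces over an interval have continuous bases. We have therefore joined $\mathbf F$ to $\mathbf F'$ by $4rN$ changes of continuous real factors, in a fixed order, with $f\neq0$ on $\mathbb I$ throughout.

*Step 4: Rational factors.* At stations $2,\dots,N$, approximate every intermediate factor uniformly on $\mathbb I$ by a real polynomial. Add an independent small perturbation $\lambda\Delta$ to every factor of these stations, including the first and the last. For sufficiently small errors, $f$ remains nonzero on $\mathbb I$, and partial perturbations of $\mathbf F$ and of $\mathbf F'$ remain admissible. By Lemma 3, we can also make every partial tuple in the sequence regular for $h=1$.

Start from $\mathbf F$ and apply its $N-1$ perturbations. Before each change at a station $j\ge2$, give station 1 a common completion of the partial tuples before and after that change. Lemma 4(c) applies, with $\phi$ equal to the current continuous factor of station 1. Finally, set station 1 to $\mathbf F_1'$ and remove the last $N-1$ perturbations.

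All tuples in this sequence are admissible. The schedule depends only on $N$ and $r$, and its length is at most $8rN+2N=16N^2pd+10N$. ∎

### D. Proof of Theorem 3

Suppose that a parameterization exists. By Theorem 2 and Lemma 1, there is an $L$ such that any two admissible tuples are joined by $L$ updates (3), up to local unimodular factors. Replacing $\mathbf Q$ by $t\mathbf Q$, $t\in[0,1]$, turns each update into a segment of admissible tuples.

We use one observation twice. Given a cut $S$, choose $h\notin S$. By Lemmas 3 and 4(a), any stable factors $\mathbf F_S$ with all $\mathbf X_i(0)$ invertible extend to an admissible tuple after an arbitrarily small perturbation.

*Failure of (C1).* Let $\rho_{\lambda_*}(S)=0$ with $\lambda_*\in\mathbb I^*$. Constant real row operations make $\mathbf D(\lambda_*)$ block triangular for all $F$. Hence $f(\lambda_*,F)=g(F_S)\,g'(F_{S^c})$ for nonzero real polynomials $g,g'$, each a determinant. Consider the sign of

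$$g(\mathbf F_S(\lambda_*))\prod_{i\in S}\det\mathbf X_i(0).$$

This number is nonzero for admissible tuples, so its sign is constant along updates. Local unimodular factors also preserve the sign, because their determinants have constant sign on $\mathbb I$.

However, $g$ is odd in each column, and we can prescribe $\mathbf F_S(0)$ and $\mathbf F_S(\lambda_*)$ independently. By the observation, both signs occur among admissible tuples. This is a contradiction.

*A cut of rank one in both directions.* We use a winding argument, modeled on the familiar obstruction to bounded elementary factorization of continuous real $2\times2$ matrices (see [21] for that problem).

Write $\mathbf G_{S^cS}=\mathbf a'\mathbf b^{\mathsf T}$ and $\mathbf G_{SS^c}=\mathbf a\,\mathbf b'^{\mathsf T}$ with real-rational vectors. With $X_S,Y_S$ block diagonal, define

$$\delta=\det(X_S-\mathbf G_{SS}Y_S),\qquad \nu=\mathbf b^{\mathsf T}Y_S\operatorname{adj}(X_S-\mathbf G_{SS}Y_S)\,\mathbf a.$$

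Define $\delta',\nu'$ similarly for $S^c$. A Schur complement and the rank-one determinant formula give

$$f=\det\mathbf M_l\,(\delta\delta'-\nu\nu'),\qquad \zeta:=\delta+\mathrm i\nu=\det\big(X_S-(\mathbf G_{SS}-\mathrm i\,\mathbf a\mathbf b^{\mathsf T})Y_S\big).$$

Let $I_0\subset\mathbb I^*$ be a closed interval containing no pole of these data and no zero of $\det\mathbf M_l$. For admissible $\mathbf F$, the function $\zeta(\lambda,\mathbf F_S(\lambda))$ has no zero on $I_0$. Let $w(\mathbf F)$ be the change of its argument along $I_0$.

Local unimodular factors multiply $\zeta$ by a nonvanishing real function, so they preserve $w$. Along an update, $\zeta$ has no zero on $I_0\times[0,1]$. At each end of $I_0$, it is a polynomial in $t$ of degree at most $p$, so its argument changes by at most $p\pi$. Each update thus changes $w$ by at most $2p\pi$. Hence $w$ is bounded on the admissible tuples.

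We now choose $I_0$ so that $w$ is unbounded. The polynomials $\delta$ and $\nu$ are linearly independent over $\mathbb R(\lambda)$. Otherwise $\delta$ would divide $f$, contrary to Lemma 3. So $\nu/\delta$ is a nonconstant function of $F_S$ at a generic real $\lambda_0$.

Choose a real point with $\delta\neq0$ at which some partial derivative of $\nu/\delta$ is nonzero, and vary only the corresponding column. Then $\delta$ and $\nu$ are independent linear forms in that column. There is therefore a real closed curve $\gamma$ with $\zeta(\lambda_0,\gamma(\vartheta))=e^{\mathrm i\vartheta}$. Choose $I_0$ around $\lambda_0$ so short that

$$|\zeta(\lambda,\gamma(\vartheta))-e^{\mathrm i\vartheta}|<\tfrac12\qquad\text{for all }\lambda\in I_0\text{ and all }\vartheta.$$

For a positive integer $k$, take continuous real factors on $\mathbb I$ that traverse $\gamma$ exactly $k$ times over $I_0$ and have $X_i(0)=I$. Approximate them closely by polynomials, and extend them to an admissible tuple by the observation. This tuple has $w\ge2\pi k-\pi$. Since $k$ is arbitrary, $w$ is unbounded, which is a contradiction. ∎
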